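# Mean-field variational inference for heavy-tailed exponentially-wide neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational inference is known to ignore the data when it is applied to a wide neural network with a Gaussian prior. We determine how far a different i.i.d. prior can postpone this failure, for sigmoidal multi-layer perceptrons (MLPs) of any fixed depth, width $n$ and sample size $N$. If the weights are in the domain of attraction of a non-Gaussian stable law, the variational posterior is consistent for every regression function if and only if $\log n=o(N)$. With finite-variance output weights it is inconsistent as soon as $n/N\to\infty$. No i.i.d. prior whose output weights have a tight sum goes beyond exponential width, even when arbitrary dependence within layers is allowed in the approximation. For one hidden layer and finitely many inputs, we also find the exact limit at the critical width: the method becomes least squares with a penalty of $\log n$ per neuron.

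## 1. Introduction

The posterior of a Bayesian neural network is rarely computable. It is often replaced by the closest distribution under which the weights, or at least the layers, are independent. This mean-field approximation behaves badly in wide networks. Coker, Bruinsma, Burt, Pan and Doshi-Velez [CBB+22] considered Gaussian priors, Gaussian mean-field families and odd activations. They proved that, for a fixed data set, the optimal approximation reverts to the prior as the width grows, apart from the output bias. Related failures have been traced to the symmetries of the parameterization [KHJ+22, GOWG24].

Two kinds of remedy have been studied. The first reweights the variational objective by a factor that depends on the width [HMD+22, ZR26], so that the target is no longer the Bayesian posterior. The second uses priors designed for sparse estimation. These include spike-and-slab priors [Che20, BSC20] and the heavy-tailed priors of Castillo and Egels [CE25], whose scales shrink with the sample size. This leaves two questions. Can mean-field inference learn in a heavily overparameterized network with an ordinary prior, meaning a fixed weight law scaled to have a non-degenerate infinite-width limit? And is there such a prior for which it learns at every width?

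We answer the first question positively and the second negatively, with matching bounds. The priors that succeed have weights in the domain of attraction of an $\alpha$-stable law with $\alpha<2$. Such weights were proposed by Neal [Nea96], and with stable biases the resulting deep networks converge to non-degenerate stable processes [FFP20, JLLY21]. Theorem 3.1 shows that the untempered variational posterior is then universally consistent exactly when $\log n=o(N)$. For Gaussian priors the corresponding critical width is of order $N$ (Proposition 4.1).

Our lower bound, Theorem 4.2, extends the failure found in [CBB+22] to arbitrary symmetric i.i.d. priors and to every approximation that factorizes across a single layer. It says that an approximation within $o(\log n)$ nats of the prior cannot match the outgoing weights of that layer to its neurons. The proof uses the eigenvalue-multiplicity argument of Sarnak and Xue [SX91] and Gowers [Gow08]. The upper bounds follow the standard information-theoretic route [Zha06, AR20], and a cost of order $\log n$ per active weight is familiar from [Che20, BSC20, CE25]. Theorem 5.1 shows that, with one hidden layer, this cost is exactly $\log n$, and that no other tight prior pays less.

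All results concern near-minimizers of the variational objective, over families that are not restricted to Gaussian factors. We do not analyze algorithms for finding them.

**Notation.** The prior is $P$, and $K(Q):=\mathrm{KL}(Q\,\|\,P)$. We write $\mathbf E_Q$ for expectation over parameters drawn from $Q$. The norm $\|\cdot\|$ is that of $L^2(\mu)$, where $\mu$ is the input distribution. Constants $C,c>0$ may change from line to line and do not depend on $n$ or $N$.

## 2. The Model: Variational Multi-layer Perceptrons

1. **(Layers)** There are $L\ge1$ hidden layers of width $n$. For $x\in\mathbb R^I$,
$$Y_i^{(1)}(x)=\sum_{j=1}^I W^{(1)}_{ij}x_j+B_i^{(1)},\qquad Y_i^{(\ell)}(x)=\sum_{j=1}^n W^{(\ell)}_{ij}\phi\big(Y_j^{(\ell-1)}(x)\big)+B_i^{(\ell)},\quad 2\le\ell\le L+1 .$$
The output is $f=Y_1^{(L+1)}$. We abbreviate it as $f=B+\sum_{j}V_jh_j$, where $h_j=\phi(Y_j^{(L)})$.

2. **(Activation)** The function $\phi$ is odd, nondecreasing, Lipschitz and nonconstant, with $|\phi|\le1$. An example is $\tanh$.

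3. **(Weights and Biases)** Under $P$, all parameters are independent and symmetric. Within a layer, the weights share one law and the biases share one law. The laws of the biases and of the first-layer weights have support $\mathbb R$ and do not depend on $n$. The remaining laws may depend on $n$ in any way. We call the prior *tight* if
$$\sup_n\ n\,\mathbf E_P[V_1^2\wedge1]<\infty, \tag{2.1}$$
which is equivalent to tightness of $\sum_jV_j$.

4. **(Scaling)** We call the prior *heavy-tailed* if, for each $\ell\ge2$, the weight $W^{(\ell)}_{ij}$ is distributed as $U^{(\ell)}/a_n(\ell)$. Here $U^{(\ell)}$ has a fixed law, $\mathbf P(|U^{(\ell)}|>u)$ is regularly varying with index $-\alpha_\ell$ for some $\alpha_\ell\in(0,2)$, and $n\mathbf P(|U^{(\ell)}|>a_n(\ell))\to c_\ell\in(0,\infty)$. Regular variation and Karamata's theorem [BGT87] give, for $W=W_{ij}^{(\ell)}$ and every $\delta>0$,
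$$nP(|W|>\delta)\to c_\ell\delta^{-\alpha_\ell},\qquad n\,\mathbf E_P[W^2;|W|\le\delta]\to\frac{c_\ell\alpha_\ell}{2-\alpha_\ell}\,\delta^{2-\alpha_\ell}. \tag{2.2}$$
In particular, heavy-tailed priors are tight.

5. **(Data)** The inputs $X_1,X_2,\dots$ are i.i.d. from a law $\mu$ that has bounded support and is not a point mass. The labels are $y_i=f_0(X_i)+\varepsilon_i$, where $f_0\in L^2(\mu)$ and the $\varepsilon_i$ are independent $\mathcal N(0,\tau^2)$ noise, $0\le\tau\le1$. The likelihood is Gaussian with variance $1$, so $\tau=1$ is the well-specified case.

6. **(Inference)** Up to a constant, the negative evidence lower bound is
$$\mathcal F(Q)=\frac12\,\mathbf E_Q\sum_{i=1}^N\big(y_i-f(X_i)\big)^2+K(Q).$$
We also write $\mathcal F_0(Q)=\mathcal F(Q)-\frac12\sum_i\varepsilon_i^2$. Let $\mathcal Q_{\rm mf}$ be the family of laws under which all parameters are independent. Let $\mathcal Q_{\rm out}$ be the larger family under which the output layer is independent of the other layers. Fix any $\mathcal Q$ with $\mathcal Q_{\rm mf}\subset\mathcal Q\subset\mathcal Q_{\rm out}$. A *variational posterior* is a measurable choice of $\hat Q\in\mathcal Q$ with $\mathcal F(\hat Q)\le\inf_{\mathcal Q}\mathcal F+1$.

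7. **(Limits)** We let $N\to\infty$ and $n=n_N\to\infty$. The risk is
$$r_N=\mathbf E\,\mathbf E_{\hat Q}\,\rho(f),\qquad \rho(f)=\int\big((f-f_0)^2\wedge1\big)\,d\mu,$$
where the outer expectation is over the data. We say that $\hat Q$ is *consistent at $f_0$* if $r_N\to0$.

## 3. Consistency at Sub-exponential Widths

Our main result identifies the widths at which heavy-tailed networks learn.

**Theorem 3.1.** *Let the prior be heavy-tailed. Then $\hat Q$ is consistent at every $f_0\in L^2(\mu)$ if and only if $\log n=o(N)$.*

**Remark 1.** The threshold does not depend on the depth, the indices $\alpha_\ell$, or the family $\mathcal Q$. The only members of $\mathcal Q$ that the proof constructs are products of priors conditioned on intervals. Thus two variational parameters per weight suffice, and full dependence within the layers does not move the threshold.

**Heuristic of the proof.** To imitate a small network, a product measure must switch on a few specified weights and silence all other inputs to the neurons that it uses. By (2.2), a specified weight has order one with probability of order $1/n$. Switching it on therefore costs $\log n$ nats.

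Silencing is cheap. The input to a neuron is dominated by its few largest weights, and forbidding weights above $\delta$ costs about $\delta^{-\alpha}$ nats at any width. With finite variance, the input is spread over all $n$ weights, and silencing it costs order $n$. Since the data are worth order $N$ nats, the two thresholds are $\log n\asymp N$ and $n\asymp N$.

*Proof of Theorem 3.1.* Set
$$R_N=\inf_{Q\in\mathcal Q}\Big\{\tfrac12\mathbf E_Q\|f-f_0\|^2+\frac{K(Q)+1}{N}\Big\}. \tag{3.1}$$
By Lemma A.2, whenever $R_N\le1$,
$$r_N\le8R_N^{1/2},\qquad \mathbf E K(\hat Q)\le4NR_N^{1/4}. \tag{3.2}$$

**Embedding a finite network.** Let $g$ be a fixed network with $L$ hidden layers of width $m$, and with $s$ nonzero weights in layers $2,\dots,L+1$. Identify its hidden neurons with the first $m$ neurons of each layer. Call these neurons and the output *selected*.

Each incoming weight and bias of a selected neuron has a target value. The target is its value in $g$, or zero for a weight coming from an unselected neuron. Fix $\delta\in(0,1)$ smaller than the modulus of every nonzero target. Let $Q_\delta\in\mathcal Q_{\rm mf}$ be $P$ conditioned on each of these parameters lying within $\delta$ of its target. With $\alpha=\max_\ell\alpha_\ell$, we claim that, as $n\to\infty$,
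$$K(Q_\delta)=s\log n+O(1),\qquad \limsup_n\mathbf E_{Q_\delta}\|f-g\|^2\le C_g\,\delta^{2-\alpha}, \tag{3.3}$$
where $C_g$ does not depend on $\delta$.

The divergence $K(Q_\delta)$ is the sum of the negative log-probabilities of the conditioning events. The biases and first-layer weights contribute $O(1)$, because their laws have full support. For a weight in a layer $\ell\ge2$ with target $w\neq0$, symmetry and (2.2) give
$$nP(|W-w|\le\delta)\to\tfrac12c_\ell\big((|w|-\delta)^{-\alpha_\ell}-(|w|+\delta)^{-\alpha_\ell}\big)>0 .$$
Such a weight contributes $\log n+O(1)$. The zero-target weights entering one selected neuron contribute at most $-n\log P(|W|\le\delta)$, which tends to $c_\ell\delta^{-\alpha_\ell}$. This proves the first part of (3.3).

For the second part, let $g_i^{(\ell)}$ be the pre-activations of $g$. Let $D_\ell$ be the supremum of the $L^2(Q_\delta)$ norm of $Y_i^{(\ell)}(x)-g_i^{(\ell)}(x)$ over selected $i$ and $x\in\operatorname{supp}\mu$. Then $D_1\le C\delta$. For $\ell\ge2$, write $w_{ij},b_i$ for the targets and omit the layer indices:
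$$Y_i-g_i=\sum_{j\le m}w_{ij}\big(\phi(Y_j)-\phi(g_j)\big)+\sum_{j:\,w_{ij}\ne0}(W_{ij}-w_{ij})\phi(Y_j)+(B_i-b_i)+\sum_{j:\,w_{ij}=0}W_{ij}\phi(Y_j).$$
Given the previous layer, the terms of the last sum are independent and symmetric. Hence
$$D_\ell\le C_g(D_{\ell-1}+\delta)+\big(n\,\mathbf E_P[W^2\mid|W|\le\delta]\big)^{1/2}. \tag{3.4}$$
Induction on $\ell$ and (2.2) complete the proof of (3.3).

**Case $\log n=o(N)$.** By (3.3), letting $N\to\infty$ and then $\delta\to0$, we have $\limsup R_N\le\frac12\|g-f_0\|^2$ for every finite network $g$ with $L$ hidden layers.

These networks are dense in $L^2(\mu)$. For $L=1$ this holds for every bounded nonconstant activation [Hor91, Theorem 1]. To add a layer, choose $u_0$ at which $\phi'(u_0)$ exists and is nonzero. Then $(\phi(u_0+\eta u)-\phi(u_0))/(\eta\phi'(u_0))\to u$ as $\eta\to0$, uniformly for bounded $u$. Thus $R_N\to0$, and (3.2) gives $r_N\to0$.

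**Case $\log n\ge cN$ along a subsequence.** Applying (3.3) to the zero network, for which $s=0$, gives $\limsup R_N\le\frac12\|f_0\|^2$. Take a nonconstant $f_0$ of sufficiently small norm. Then (3.2) gives $\mathbf EK(\hat Q)\le\frac18\log n$ for large $N$ in the subsequence. By Theorem 4.2(ii) below,
$$\sup_{x,x'}\ \mathbf E\,\hat Q\big(f(x)>f(x')\big)\le\tfrac58+o(1).$$
Lemma A.4 now shows that $\hat Q$ is not consistent at $f_0$. ∎

The same construction yields rates, for instance for Cauchy priors.

**Corollary 3.2.** *Let $\tau<1$, $0<\alpha<2$ and $a_n(\ell)=n^{1/\alpha}$. Suppose that the $U^{(\ell)}$, the first-layer weights and the biases have densities between two positive multiples of $(1+|u|)^{-1-\alpha}$.*

*(i) If $f_0$ is a finite network with $L$ hidden layers, then $r_N\le C\big(N^{-1}\log n+N^{-1+\alpha/2}\big)$.*

*(ii) Let $L=1$, $\alpha\le1$ and $N\le n\le e^N$. If $f_0$ lies in the closed convex hull of $\{A\phi(\langle w,\cdot\rangle+b):|w|_\infty,|b|\le A\}$ for some $A>0$, then $r_N\le C\sqrt{(\log n)/N}$.*

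*Proof.* By Lemma A.2, $r_N\le CR_N$. The density assumption gives, for all $u>0$,
$$-\log\mathbf P(|U|\le u)\le Cu^{-\alpha},\qquad\mathbf E[U^2\mid|U|\le u]\le Cu^{2-\alpha}.$$
So the zero-target weights of a selected neuron cost at most $C\delta^{-\alpha}$, and the last term of (3.4) is at most $C\delta^{1-\alpha/2}$. A single parameter with a bounded target costs at most $\log n+\log(C/\delta)$. Taking $\delta=N^{-1/2}$ proves (i).

For (ii), Maurey's lemma [Bar93, Lemma 1] gives an average $g$ of $m$ of the listed functions with $\|g-f_0\|^2\le C/m$. Use windows of radius $1/N$ for the $O(m)$ parameters of $g$, and of radius $N^{-1/2}$ for the other output weights. Then
$$R_N\le C\big(m^{-1}+m^2N^{-2}+mN^{-1}\log n+N^{-1/2}\big).$$
Take $m=\lceil\sqrt{N/\log n}\,\rceil$. ∎

## 4. Relaxing the Heavy-tail Assumption

We now turn to other priors. We first show that finite variance destroys consistency at much smaller widths. We then show that no tight prior goes beyond exponential width.

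Both arguments use the following bound. For a tight prior, let $Q_0$ be $P$ conditioned on $|B|\le1$ and $\max_j|V_j|\le1$. By (2.1) and symmetry, $K(Q_0)\le C$ and $\sup_x\mathbf E_{Q_0}f(x)^2\le C$ for large $n$. Therefore
$$K(\hat Q)\le\mathcal F(Q_0)+1\le\sum_{i=1}^Ny_i^2+CN,\qquad \mathbf EK(\hat Q)\le C(1+\|f_0\|^2)N. \tag{4.1}$$

**Proposition 4.1.** *Let $\mathcal Q=\mathcal Q_{\rm mf}$ and $V_j=U_j/\sqrt n$, where the law of $U_j$ is fixed and has finite nonzero variance. If $n/N\to\infty$, then $\liminf r_N>0$ for every $f_0$. If all weights in layers $\ell\ge2$ are $\mathcal N(0,\sigma_\ell^2/n)$ with $\sigma_\ell>0$, and $n/N\to0$, then $r_N\to0$ for every $f_0$.*

*Proof.* The function $u\mapsto\mathbf E_P\,\phi(u+B_1^{(L)})^2$ is continuous and positive, with positive limits at $\pm\infty$. So it is bounded below by some $c_1>0$. Fix $x$ and let $E=\{\sum_jh_j(x)^2<c_1n/2\}$. Condition on everything except the biases of layer $L$. Hoeffding's inequality then gives $P(E)\le e^{-c_1^2n/2}$, so by Lemma A.1,
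$$Q(E)\le 2(K(Q)+1)/(c_1^2n).$$

Choose $0<a<A$ such that two independent prior copies of $U_j$ satisfy $a\le|U_j-U_j'|\le A$ with positive probability. By Pinsker's inequality, there is an $\eta>0$ such that this probability stays bounded below for every law within divergence $\eta$ of the prior. For such a law and $|u|\le1/A$,
$$|\mathbf Ee^{iuU_j}|^2=\mathbf E\cos\big(u(U_j-U_j')\big)\le e^{-2c_2u^2},$$
with a fixed $c_2>0$. Under $Q\in\mathcal Q_{\rm mf}$, at most $K(Q)/\eta$ output weights have divergence above $\eta$. Conditioning on the hidden layers, we obtain, for $n\ge A^2$,
$$|\mathbf E_Qe^{if(x)}|\le Q(E)+\exp\Big(-c_2\Big(\frac{c_1}2-\frac{K(Q)}{\eta n}\Big)\Big).$$

If $n/N\to\infty$, then $K(\hat Q)/n\to0$ in probability by (4.1). With probability tending to one, the right-hand side for $Q=\hat Q$ is then at most $1-c$ for all $x$. Since $u^2\wedge1\ge(1-\cos u)/2$, we get $\liminf r_N\ge c/2$.

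For the Gaussian statement, repeat the construction of $Q_\delta$, but confine the zero-target weights in layers $\ell\ge2$ to $[-\delta/\sqrt n,\delta/\sqrt n]$. The divergence is $O(n)$ for fixed $\delta$, and the last term of (3.4) is at most $\delta$. Hence $R_N\to0$ as before. ∎

For the general bound, fix a hidden layer $\ell$. Let $\theta^-$ be the parameters of layers $1,\dots,\ell$, and let $\theta^+$ be the remaining parameters. Put
$$\Delta(Q)=\frac{K(Q)+4}{\log n-4\log\log n}.$$

**Theorem 4.2.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $P$ be any prior as in item 3, tight or not, and let $\theta^-$ and $\theta^+$ be independent under $Q$.*

*(i) Let $\phi$ be any measurable activation. Applying an independent, uniformly random even permutation to the columns of $W^{(\ell+1)}$ changes the law of the function $f$ under $Q$ by at most $\Delta(Q)$ in total variation.*

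*(ii) If $\phi$ is odd and $\ell=L$, then for all inputs $x,x'$,*
$$Q\big(f(x)>f(x')\big)\le\tfrac12+n^{-1/2}+\Delta(Q).$$

*Proof.* (i) Let the symmetric group act on $\theta^-$ by permuting the rows of $(W^{(\ell)},B^{(\ell)})$, and on $\theta^+$ by permuting the columns of $W^{(\ell+1)}$. Each action preserves the corresponding factor of $P$. Acting on both at once preserves $f$. By Lemma B.1, we may apply Lemma A.3 with $H$ the alternating group and $\Phi$ the indicator of any event determined by $f$.

(ii) Let signed permutations act in the same way. They preserve the two factors of $P$ by symmetry, and their joint action preserves $f$ because $\phi$ is odd. Let $H=\{\sigma\in\{\pm1\}^n:\prod_j\sigma_j=1\}$. Lemmas A.3 and B.1 give
$$Q\big(f(x)>f(x')\big)\le\Delta(Q)+\mathbf E_Q\frac1{|H|}\sum_{\sigma\in H}\chi(\sigma),\qquad \chi(\sigma)=\mathbf 1\Big\{\sum_j\sigma_jV_j\big(h_j(x)-h_j(x')\big)>0\Big\}.$$

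Fix the parameters, and let $\mathbf E_\sigma$ be the uniform average over $\{\pm1\}^n$. The average over $H$ equals $\mathbf E_\sigma\chi+\mathbf E_\sigma[\chi\prod_j\sigma_j]$. The first term is at most $1/2$, by the symmetry $\sigma\mapsto-\sigma$.

For the second term, let $\partial_j\chi$ be half the difference between the values of $\chi$ at $\sigma_j=1$ and at $\sigma_j=-1$. This function has constant sign. So, for every $j$,
$$\Big|\mathbf E_\sigma\Big[\chi\prod_k\sigma_k\Big]\Big|\le\mathbf E_\sigma|\partial_j\chi|=|\mathbf E_\sigma[\sigma_j\chi]| .$$
By Bessel's inequality, the right-hand side is at most $n^{-1/2}$ for some $j$. ∎

**Corollary 4.3.** *Let the prior be tight. For every fixed data set, as $n\to\infty$,*
$$\sup_{x,x'}\hat Q\big(f(x)>f(x')\big)\le\tfrac12+O(1/\log n).$$
*Moreover, there is a constant $C$, depending only on the prior, such that $\hat Q$ is inconsistent at a nonconstant $f_0$ whenever $\log n\ge C(1+\|f_0\|^2)N$ for infinitely many $N$.*

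*Proof.* Combine Theorem 4.2(ii) with (4.1), and use Lemma A.4 for the second statement. ∎

## 5. The Limit at the Critical Width

We now describe the transition when $N$ is proportional to $\log n$. In this section $L=1$, $\mathcal Q=\mathcal Q_{\rm mf}$, and $\mu$ has finite support. We use the following notation:

- $\mathcal N_m$ is the set of networks with at most $m$ hidden neurons, so $\mathcal N_0$ consists of the constants.
- $e_m=\inf_{g\in\mathcal N_m}\|g-f_0\|^2$.
- $J(m)=m+te_m/2$, where $t=\lim N/\log n$.

The minimizer of $J$ is unique for all but countably many $t$.

**Theorem 5.1.** *Suppose that $N/\log n\to t\in(0,\infty)$. The following statements hold almost surely.*

*(i) For every tight prior, $\liminf\mathcal F_0(\hat Q)/\log n\ge\min_mJ(m)$.*

*(ii) For every heavy-tailed prior, $\mathcal F_0(\hat Q)/\log n\to\min_mJ(m)$. If $J$ has a unique minimizer $m_*$, then for every $\eta>0$,*
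$$\frac{K(\hat Q)}{\log n}\to m_*,\qquad\mathbf E_{\hat Q}\|f-f_0\|^2\to e_{m_*},\qquad\hat Q\Big(\inf_{g\in\mathcal N_{m_*}}\|f-g\|>\eta\Big)\to0 .$$

**Remark 2.** Suppose that $f_0\in\mathcal N_1$ and $v=\operatorname{Var}f_0(X_1)>0$. Then the transition occurs at $\log n=Nv/2$, for every heavy-tailed prior. If $t>2/v$, the variational posterior recovers $f_0$. If $t<2/v$, it concentrates on the best constant, with vanishing variance.

*Proof of Theorem 5.1.* Put $\lambda=\log n$ and
$$\mathcal J(Q)=\tfrac t2\,\mathbf E_Q\|f-f_0\|^2+K(Q)/\lambda .$$
Since $\mu$ has finite support, the strong law of large numbers gives, uniformly over all functions $d$,
$$\frac1N\sum_i\big(d(X_i)^2-2\varepsilon_id(X_i)\big)=\|d\|^2+o(1)(1+\|d\|^2).$$
Therefore, uniformly over $Q$ with $\mathcal J(Q)<\infty$,
$$\mathcal F_0(Q)/\lambda=\mathcal J(Q)+o(1)(1+\mathcal J(Q)). \tag{5.1}$$

Consider a tight prior and any sequence $Q\in\mathcal Q_{\rm mf}$ with $\mathcal J(Q)\le C$. We claim that there are a random integer $M$ and a random $g\in\mathcal N_M$ such that
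$$K(Q)/\lambda\ge\mathbf E_QM-o(1),\qquad \mathbf E_Q\|f-f_0\|^2=\mathbf E_Q\|g-f_0\|^2+\mathbf E_Q\|f-g\|^2+o(1). \tag{5.2}$$
Let $\kappa_j$ be the divergence from the prior of the incoming weights and bias of neuron $j$. Let $\kappa_j'$ be that of $V_j$. Then $\sum_j(\kappa_j+\kappa_j')\le C\lambda$, so the set $S=\{j:\kappa_j>\lambda^{-6}\}$ has at most $C\lambda^7$ elements.

**Neurons outside $S$.** Let $Z=\sum_{j\notin S}V_jh_j$ and $\bar h_j=\mathbf E_Qh_j$. The prior mean of $h_j(x)$ is zero, so Pinsker's inequality gives $|\bar h_j(x)|\le\sqrt{2\kappa_j}$. It also gives $\mathbf E_Q\|h_j\|^2\ge\mathbf E_P\|h_1\|^2-o(1)$ uniformly for $j\notin S$, and $\mathbf E_P\|h_1\|^2>0$. Hence, for these $j$ and large $n$,
$$\mathbf E_Q\|V_jh_j-\mathbf E_Q[V_jh_j]\|^2\ge\mathbf E_QV_j^2\,\big(\mathbf E_Q\|h_j\|^2-\|\bar h_j\|^2\big)\ge c\,\mathbf E_QV_j^2 .$$
By independence, the left-hand sides sum to at most $\mathbf E_Q\|f-f_0\|^2$. Thus $\sum_{j\notin S}\mathbf E_QV_j^2\le C$.

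By (2.1), $P(|V_j|>u)\le C/(nu^2)$ for $0<u\le1$. Inequality (A.2) with $z=1$ therefore gives $\sum_jQ(|V_j|>\lambda^{-2})\le C\lambda^4$. By the Cauchy–Schwarz inequality,
$$\sum_{j\notin S}\mathbf E_Q\big[|V_j|;|V_j|>\lambda^{-2}\big]\,|\bar h_j(x)|\le C\lambda^2\cdot\lambda^{-3}.$$
The variable $V_j\mathbf 1\{|V_j|\le\lambda^{-2}\}$ has prior mean zero, so Pinsker's inequality gives
$$\sum_{j\notin S}\big|\mathbf E_Q\big[V_j;|V_j|\le\lambda^{-2}\big]\big|\,|\bar h_j(x)|\le2\lambda^{-2}\sum_j\sqrt{\kappa_j\kappa_j'}\le C/\lambda .$$
Together these bounds show that $\sup_x|\mathbf E_QZ(x)|\le C/\lambda$.

**Neurons in $S$.** Let $S'=\{j\in S:|V_j|>\lambda^{-8}\}$, and put
$$M=|S'|,\qquad g=B+\sum_{j\in S'}V_jh_j,\qquad \xi=\sum_{j\in S\setminus S'}V_jh_j .$$
Then $f=g+\xi+Z$ and $|\xi|\le C/\lambda$. Apply (A.2) with $k\le C\lambda^7$, $p\le C\lambda^{16}/n$ and $z=\lambda-24\log\lambda$. This gives
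$$(\lambda-24\log\lambda)\,\mathbf E_QM\le K(Q)+C/\lambda,$$
and the first part of (5.2) follows.

The variable $Z$ is independent of $(g,\xi)$. By Jensen's inequality, $\mathbf E_Q\|g+\xi+\mathbf E_QZ-f_0\|^2\le C$, and so $\mathbf E_Q\|g-f_0\|^2\le C$. Consequently
$$\mathbf E_Q\langle g-f_0,f-g\rangle=\mathbf E_Q\langle g-f_0,\xi+\mathbf E_QZ\rangle=O(1/\lambda).$$
This proves the second part of (5.2).

**Conclusion.** By (5.2),
$$\mathcal J(Q)=\mathbf E_QJ(M)+\tfrac t2\mathbf E_Q\big[\|g-f_0\|^2-e_M\big]+\tfrac t2\mathbf E_Q\|f-g\|^2+\Big(\frac{K(Q)}\lambda-\mathbf E_QM\Big)+o(1). \tag{5.3}$$
The first term is at least $\min J$. The next two are nonnegative, and the fourth is at least $-o(1)$. With (5.1), this proves (i).

For a heavy-tailed prior, (3.3) applied to networks in $\mathcal N_m$ gives $\limsup\inf_Q\mathcal J(Q)\le J(m)$ for every $m$. By (5.1) and (i), both $\mathcal F_0(\hat Q)/\lambda$ and $\mathcal J(\hat Q)$ tend to $\min J$. So, for $Q=\hat Q$, the first term of (5.3) tends to $\min J$ and the other three tend to zero.

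If $m_*$ is unique, then $J(m)-J(m_*)\ge c|m-m_*|$, because $J(m)\ge m$. Thus $\mathbf E_{\hat Q}|M-m_*|\to0$. The three limits in (ii) follow from this and (5.2). ∎

## Appendix A. Auxiliary Lemmas

The first lemma collects standard facts about relative entropy; see [BLM13, Chapter 4].

**Lemma A.1.** *For every $Q$-integrable $\Psi$,*
$$\mathbf E_Q\Psi\le K(Q)+\log\mathbf E_Pe^\Psi. \tag{A.1}$$
*In particular, $Q(E)\le(K(Q)+\log2)/\log(1/P(E))$ for every event $E$. If $M$ is a sum of $k$ indicators that are independent under $P$, each with probability at most $p$, then (A.1) gives*
$$z\,\mathbf E_QM\le K(Q)+kpe^z\qquad(z>0). \tag{A.2}$$
*Finally, Pinsker's inequality states that $|\mathbf E_Q\Psi-\mathbf E_P\Psi|\le\sqrt{2K(Q)}$ when $|\Psi|\le1$.*

For $\tau<1$, the next lemma is the usual bound for tempered posteriors [Zha06, AR20]. To reach $\tau=1$, we also tilt by the empirical variance of the noise. This tilt plays the part of the single test in Schwartz's consistency theorem [Sch65].

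**Lemma A.2.** *Let $R_N$ be as in (3.1). If $\tau<1$, then $r_N\le3R_N/(1-\tau^2)$. If $\tau\le1$ and $R_N\le1$, then (3.2) holds.*

*Proof.* Let $z\ge0$ and $\gamma=1-\tau^2/(1+z\tau^2)\in[0,1]$. For $d\in\mathbb R$, a Gaussian integral gives
$$\mathbf E\exp\Big(\varepsilon_1d-\frac{d^2}2-\frac z2(\varepsilon_1^2-\tau^2)\Big)=\frac{e^{z\tau^2/2}}{\sqrt{1+z\tau^2}}\,e^{-\gamma d^2/2}\le e^{z^2/4-\gamma d^2/2}.$$
Write $d_i=f(X_i)-f_0(X_i)$. Since $e^{-u}\le1-2u/3$ on $[0,1/2]$, we have $\mathbf Ee^{-\gamma d_i^2/2}\le e^{-\gamma\rho(f)/3}$ for fixed $f$.

Let $A$ denote either $N\gamma\rho(f)/3$ or $\frac\gamma2\sum_id_i^2$. In both cases,
$$\Psi=A+\sum_i\Big(\varepsilon_id_i-\frac{d_i^2}2-\frac z2(\varepsilon_i^2-\tau^2)\Big)-\frac{Nz^2}4$$
satisfies $\mathbf Ee^\Psi\le1$ for fixed $f$. So $\mathbf E\log\mathbf E_Pe^\Psi\le0$, by Fubini's theorem and Jensen's inequality. Inequality (A.1) for $\hat Q$ reads
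$$\mathbf E_{\hat Q}A\le\mathcal F_0(\hat Q)+\frac z2\sum_i(\varepsilon_i^2-\tau^2)+\frac{Nz^2}4+\log\mathbf E_Pe^\Psi .$$
Comparing $\hat Q$ with a deterministic $Q\in\mathcal Q$ gives $\mathbf E\mathcal F_0(\hat Q)\le NR_N$. Therefore
$$\mathbf E\,\mathbf E_{\hat Q}A\le N(R_N+z^2/4).$$

For $\tau<1$, take $z=0$. For $R_N\le1$, take $z=R_N^{1/2}$, so that $\gamma\ge z/(1+z)\ge z/2$. The two choices of $A$ give
$$r_N\le8R_N^{1/2},\qquad\mathbf E\,\mathbf E_{\hat Q}\sum_id_i^2\le5NR_N^{1/2}.$$
Finally, $K(\hat Q)\le\mathcal F_0(\hat Q)+\mathbf E_{\hat Q}\sum_i\varepsilon_id_i$. The Cauchy–Schwarz inequality gives $\mathbf EK(\hat Q)\le N(R_N+\sqrt5R_N^{1/4})\le4NR_N^{1/4}$. ∎

The operator bound in the next proof is the multiplicity argument of [SX91, Gow08].

**Lemma A.3.** *Let a finite group $G$ act by measure-preserving maps on probability spaces $(\Theta^-,P^-)$ and $(\Theta^+,P^+)$, and let $P=P^-\otimes P^+$. Let $H$ be a normal subgroup such that every irreducible complex representation of $G$ that is nontrivial on $H$ has dimension at least $n-1$. Let $\Phi:\Theta^-\times\Theta^+\to[0,1]$ be measurable and invariant under the joint action of $G$, and put*
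$$\Phi^H(\theta^-,\theta^+)=\frac1{|H|}\sum_{\pi\in H}\Phi(\theta^-,\pi\theta^+).$$
*If $n$ exceeds an absolute constant, then $|\mathbf E_Q\Phi-\mathbf E_Q\Phi^H|\le\Delta(Q)$ for every $Q=Q^-\otimes Q^+$.*

*Proof.* Let $\Psi=\Phi-\Phi^H$. Then $|\Psi|\le1$, and $\Psi$ is jointly $G$-invariant because $H$ is normal. Let $T:L^2(P^+)\to L^2(P^-)$ be the integral operator with kernel $\Psi$. The operator $T^*T$ commutes with $G$ and has trace at most $1$. It annihilates $H$-invariant functions, since $\Psi$ averages to zero over $H$ in its second argument.

If $T\ne0$, the top eigenspace of $T^*T$ is therefore a representation of $G$ with no nonzero $H$-fixed vector. Its dimension is at least $n-1$. Comparing with the trace gives
$$\|T\|_{\rm op}^2\le1/(n-1).$$

We may assume $K(Q)<\infty$. Let $q^\pm=dQ^\pm/dP^\pm$ and $k^\pm=\lceil\log(q^\pm\vee1)\rceil$. The function $q^\pm\mathbf 1\{k^\pm=i\}$ has squared $L^2(P^\pm)$ norm at most $e^iQ^\pm(k^\pm=i)$. Hence
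$$\big|\mathbf E_Q[\Psi;\,k^-=i,\,k^+=j]\big|\le\Big(\frac{e^{i+j}\,Q(k^-=i,\,k^+=j)}{n-1}\Big)^{1/2}.$$
Let $u=\log n-4\log\log n$. Summing over $i+j\le u$ and using the Cauchy–Schwarz inequality, we get, for large $n$,
$$\big|\mathbf E_Q[\Psi;\,k^-+k^+\le u]\big|\le\Big(\frac{2(u+1)e^u}{n-1}\Big)^{1/2}\le\frac1u .$$
Since $q\log q\ge-1/e$, we have $\mathbf E_Q[k^-+k^+]\le K(Q)+2+2/e$. Markov's inequality gives $Q(k^-+k^+>u)\le(K(Q)+3)/u$. Adding the two bounds proves the lemma. ∎

**Lemma A.4.** *Suppose that $f_0$ is not $\mu$-a.s. constant, and that $\sup_{x,x'}\mathbf E\,\hat Q(f(x)>f(x'))\le3/4$ for infinitely many $N$. Then $\hat Q$ is not consistent at $f_0$.*

*Proof.* Choose $\eta\in(0,1]$ such that $E=\{(x,x'):f_0(x)>f_0(x')+2\eta\}$ has positive $\mu^{\otimes2}$-measure. On $E$, the inequality $f(x)\le f(x')$ forces $|f-f_0|\ge\eta$ at $x$ or at $x'$. Integrating over $E$ gives $2r_N\ge\eta^2\mu^{\otimes2}(E)/4$ for infinitely many $N$. ∎

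## Appendix B. Permutations and Signed Permutations

We record the two facts from representation theory used in Theorem 4.2.

**Lemma B.1.** *For $n\ge5$, the following pairs satisfy the hypothesis of Lemma A.3.*

*(i) $G$ is the symmetric group on $n$ letters, and $H$ is the alternating group.*

*(ii) $G$ is the group of signed permutations, and $H=\{\sigma\in\{\pm1\}^n:\prod_j\sigma_j=1\}$.*

*Proof.* Both subgroups are normal. Part (i) is the classical fact that, for $n\ge5$, every irreducible representation of the symmetric group other than the trivial and sign representations has dimension at least $n-1$; see [Ras77].

For (ii), restrict a representation of $G$ to $\{\pm1\}^n$. It splits into characters $\sigma\mapsto\prod_{j\in S}\sigma_j$, and the collection of sets $S$ that occur is closed under permutations. If the representation is nontrivial on $H$, then some $S$ with $0<|S|<n$ occurs. The dimension is then at least $\binom n{|S|}\ge n$. ∎
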